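# Dimension-Free and Optimal Bounds for Projection-Based Gradient Estimation in Blackbox Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Curvature* and *dimension* enter the existing guarantees for label-only gradient estimation as a product. For an $n$-dimensional projection with relative curvature $\eta$, the lower and upper cosine similarity bounds of Li et al. (2021) differ by the factor $2(1-\eta^2)^{(n-1)/2}-1$, which turns negative at $\eta\approx n^{-1/2}$. We first prove, for the same estimator, two-sided bounds in which this factor is replaced by $\sqrt{1-4\eta^2}$, the best possible dimension-free constant. The same argument removes a factor $n^2$ from the best known bound on the bias of the estimator. We then show that the remaining loss, which is caused by unbalanced labels, can be cancelled by a nonlinear projection. Given a direction that crosses the boundary, this projection is found with polylogarithmically many queries. Finally, we prove matching limits for all adaptive estimators. They are exact for flat boundaries, for every budget $B\le n$, and asymptotically exact for curved boundaries probed at a fixed step size.

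## 1 Introduction

A boundary blackbox attack sees only predicted labels, and it spends most of its queries on estimating the normal of the decision boundary (Chen et al., 2020). Sampling the probes through a low-dimensional projection reduces this cost (Li et al., 2020). For a general nonlinear projection and $B\le n$ orthonormal probes, Theorem 1 of Li et al. (2021) states that

$$
(2q_n-1)\,\alpha_-\,c_n\sqrt{\tfrac Bn}\;\le\;\mathbb E\cos\langle\widetilde{\nabla S},\nabla S\rangle\;\le\;\alpha_+\,c_n\sqrt{\tfrac Bn},\qquad q_n:=(1-\eta^2)^{\frac{n-1}2}. \tag{1}
$$

Here $\alpha_\pm$ measure the alignment of the projection with the gradient, and $\eta$ is essentially the step size times the curvature. Section 2 gives the definitions.

The lower bound is positive only if $(n-1)\eta^2<2\ln 2$. For the latent dimension $n=9408$ used in that work, this means $\eta<0.013$. The upper bound concerns one particular estimator. We therefore ask two questions: *Must curvature become more harmful as the dimension grows?* *Can another estimator make better use of the same queries?*

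We find that the dimension amplifies curvature in only one way, by making one label more frequent than the other. Earlier proofs give up on all probes in a band around the tangent hyperplane, and in high dimension this band contains almost every probe. We instead write the mean of the estimator as an integral over the decision boundary and apply the isoperimetric inequality.

**Contributions:**
(1) We bound the estimator in (1) from both sides in terms of the fraction of positive labels, with the dimension-free ratio $\sqrt{1-4\eta^2}$. We also show that its exact worst-case curvature factor is $q_n$, rather than $2q_n-1$.
(2) For bounded condition number, we close the gap between $\alpha_-$ and $\alpha_+$ asymptotically, wherever the lower bound in (1) is positive.
(3) We give a calibrated nonlinear projection that stays efficient at constant $\eta$, even if labels near the boundary are unreliable.
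(4) We prove that $c_n\sqrt{B/n}$ is the exact optimum over all adaptive estimators, and we locate the sharp curvature thresholds.

**Related Work:**
The estimator and the band argument originate in HSJA (Chen et al., 2020). For the identity projection, that paper bounds the cosine between the *mean* estimate and the gradient from below by $1-\frac92n^2\eta^2$. The closest follow-up to Li et al. (2021) is PSBA (Zhang et al., 2021). It improves this bound to $1-2(n-1)^2\eta^2$, and treats nonlinear projections under an additional orthogonality assumption on the Jacobian. Both bounds need $\eta=O(1/n)$. Ours is $\sqrt{1-4\eta^2}$.

For comparison oracles, Tao et al. (2024) show that $\Theta(n\log(1/\varepsilon))$ queries are necessary and sufficient for accuracy $\varepsilon$, using a probing radius that shrinks polynomially in $n$; see also Scheinberg and Xiong (2026). We study budgets $B\le n$, with sharp constants and a radius that need not shrink.

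Several of our ingredients have precedents. Flaxman et al. (2005) use the divergence theorem for gradient estimation from function values. Brendel et al. (2018) heuristically tune their proposals so that about half are adversarial, and Diakonikolas et al. (2024) use the label frequency to select an offset when learning halfspaces. The constant $2/\pi$ also limits adaptive one-bit estimation of a scalar Gaussian mean (Kipnis and Duchi, 2017). The midpoint argument in Lemma 1 is standard in the extension theory of functions with Lipschitz gradient (Le Gruyer, 2009).

## 2 Problem Definition

In this section we recall the setting of Li et al. (2021) and normalize it. Vector norms are Euclidean, matrix norms are spectral unless marked otherwise, and $\operatorname{sgn}0=-1$.

**Boundary-Based Blackbox Attack.** The difference function $S:\mathbb R^m\to\mathbb R$ is accessible only through $\operatorname{sgn}S$. The attacker holds a projection $\mathbf f:\mathbb R^n\to\mathbb R^m$, a point $x_0$ with $S(\mathbf f(x_0))=0$, and a step size $\delta$. Write

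$$J=\nabla\mathbf f(x_0),\qquad \nabla S=\nabla S(\mathbf f(x_0)),\qquad g=J^{\mathsf T}\nabla S\ne0,\qquad v=g/\|g\|.$$

Let $L\ge l>0$ be the extreme singular values of $J$, and put

$$\alpha_-=\frac{\|g\|}{L\|\nabla S\|},\qquad \alpha_+=\frac{\|g\|}{l\|\nabla S\|}.$$

The original statement of (1) has $L_{\mathbf f}\ge L$ in place of $L$.

**Assumptions.** Let $n\ge3$. As in that work, $\mathbf f$ and $\nabla \mathbf f$ have Lipschitz constants $L_{\mathbf f}$ and $\beta_{\mathbf f}$ within distance $\delta$ of $x_0$. Likewise, $S$ and its gradient have Lipschitz constants $L_S$ and $\beta_S$ within distance $L_{\mathbf f}\delta$ of $\mathbf f(x_0)$. The *relative curvature* is $\eta=\omega/\|g\|$, where

$$\omega=\delta\left(\tfrac12\beta_{\mathbf f}L_S+\tfrac12\beta_SL_{\mathbf f}^2+\tfrac12\delta\beta_{\mathbf f}\beta_SL_{\mathbf f}+\tfrac18\delta^2\beta_{\mathbf f}^2\beta_S\right).$$

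On the closed unit ball, define

$$h(u)=\frac{S(\mathbf f(x_0+\delta u))}{\delta\|g\|}=\langle v,u\rangle+R(u).$$

By the chain rule, $\nabla h$ has Lipschitz constant at most $\delta(\beta_{\mathbf f}L_S+\beta_SL_{\mathbf f}^2)/\|g\|\le2\eta$. So $h$ belongs to

$$\mathcal H_n(\eta)=\{h:\ h(0)=0,\ \|\nabla h(0)\|=1,\ \nabla h\text{ is }2\eta\text{-Lipschitz}\}.$$

Conversely, each $h\in\mathcal H_n(\eta)$ arises from the identity projection and $S(x_0+z)=\delta h(z/\delta)$.

**Definition 1 (Frame Estimator and Efficiency).** Let $\phi$ be a measurable $\pm1$ labeling of the unit sphere of a $d$-dimensional subspace of $\mathbb R^n$. For a uniformly random orthonormal system $u_1,\dots,u_B$ in that subspace, put

$$\hat g=\frac1{\sqrt B}\sum_{i=1}^B\phi(u_i)u_i,\qquad \widetilde{\nabla S}=J\hat g .$$

Let $U$ be one coordinate of a uniform point of $\mathbb S^{d-1}$, and let $\mu_d=\mathbb E|U|=c_d/\sqrt d$. The *efficiency* of $\phi$ is

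$$\Gamma=\mathbb E[\phi(u_1)\langle u_1,v\rangle]/\mu_d\in[-1,1].$$

Thus $\|\hat g\|=1$ and $\mathbb E\langle\hat g,v\rangle=\Gamma c_d\sqrt{B/d}$. Up to a positive scalar, the estimator in (1) is the case $d=n$, $\phi=\operatorname{sgn}h$. We call it the *standard estimator*.

**Definition 2 (Balance Profile).** For $p\in[0,1]$, let $z_p\in[-1,1]$ satisfy $\Pr(U>z_p)=p$. Put $I_d(p)=(1-z_p^2)^{(d-1)/2}$.

We have $4p(1-p)\le I_d(p)\le1$ for every $d\ge3$ (Lemma 2).

## 3 Balanced Projection-Based Gradient Estimation

In this section we introduce an estimator that equalizes the two labels before it draws its frame. Its guarantees are in Section 4.2.

**Pilot Direction.** The estimator takes a unit vector $w\in\mathbb R^n$, whose cosine $a=\langle w,v\rangle$ need not be known. In an attack, a natural choice is the direction of the binary search that located the boundary, appended to the projection as one more latent coordinate. Random pilots can also be used (Theorem 4).

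**Calibrate the Tilt.** For a unit vector $\xi\perp w$, put $u_t(\xi)=tw+\sqrt{1-t^2}\,\xi$. Given parameters $T,\gamma,K,N$, start from the interval $[-T,T]$ and repeat the following at most $K$ times.

1. Let $t$ be the midpoint. Query $u_t(\xi)$ for $N$ independent uniform $\xi$, and let $\hat p$ be the fraction of positive labels.
2. If $|\hat p-\frac12|\le2\gamma$, *accept* $t$ and stop.
3. Otherwise keep the left half of the interval if $\hat p>\frac12$, and the right half if $\hat p<\frac12$.

**Estimate the Gradient.** Apply Definition 1 in $w^\perp$, labeling $\xi$ by the answer at $u_t(\xi)$. If no tilt was accepted, use $t=0$.

This last step is the standard estimator for the nonlinear projection

$$z\mapsto \mathbf f\big(x_0+\sqrt{1-t^2}\,z+t\|z\|^2w/\delta\big),\qquad z\in w^\perp .$$

Every probe is still at latent distance exactly $\delta$ from $x_0$. The $B$ final probes are at least $\delta\sqrt{2(1-T^2)}$ apart.

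## 4 Gradient Estimation Analysis

### 4.1 Standard Gradient Estimator

**Theorem 1 (Dimension-Free Bound for Gradient Estimator).** *Let $\eta<1/2$ and $B\le n$, and let $p$ be the probability that a probe is labeled $+1$. The standard estimator satisfies*

$$\underline\Gamma:=\max\Big\{\sqrt{1-4\eta^2}\;I_n(p),\ q_n\Big\}\;\le\;\Gamma\;\le\;I_n(p), \tag{2}$$

*and*

$$\underline\Gamma\,\alpha_-\,c_n\sqrt{\tfrac Bn}-\Delta\;\le\;\mathbb E\cos\langle\widetilde{\nabla S},\nabla S\rangle\;\le\;I_n(p)\,\alpha_+\,c_n\sqrt{\tfrac Bn}+\Delta, \tag{3}$$

*where $\Delta=4(\alpha_+-\alpha_-)\,n^{-1/2}\exp(-B\underline\Gamma^2/26)$.*

*Proof sketch.* The mean of the estimator is proportional to the integral of the unit normal over the boundary of the positive region of the sphere. Each such normal has cosine at least $\sqrt{1-4\eta^2}$ with $v$, and isoperimetry bounds the area of that boundary from below. The full proof is in Appendix A.

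*Remark.* If $L=l$, as in HSJA and QEBA, then $\Delta=0$ and both sides of (3) improve on (1). For example, take $n=9408$, $\eta=0.1$ and $p\in[0.4,0.6]$. Then $\underline\Gamma\ge0.94$, whereas $2q_n-1\approx-1$. The attacker can estimate $p$ from the labels already observed.

For $L>l$, the term $\Delta$ is exponentially small in $B\underline\Gamma^2$, and some such term is unavoidable. The derivation of (1) treats $\langle\hat g,v\rangle$ as nonnegative. Appendix A gives an ill-conditioned example in which the lower bound in (1) fails.

**Corollary 1 (Dimension-Free Bias).** *If $\eta<1/2$, then for orthonormal or independent uniform probes,*

$$\cos\langle\mathbb E\widetilde{\nabla S},\nabla S\rangle\ge\sqrt{1-4\eta^2}\;\alpha_- .$$

*For the identity projection, the right side is $\sqrt{1-\delta^2\beta_S^2/\|\nabla S\|^2}$.*

**Proposition 1 (Sharpness).** *Within $\mathcal H_n(\eta)$, the following hold.*

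1. *For every $n$ and $\eta<1/2$, some instance has $\Gamma=q_n=I_n(p)$.*
2. *For fixed $\eta<1/2$, there are instances with $p=\frac12$ and $\Gamma\to\sqrt{1-4\eta^2}$ as $n\to\infty$.*
3. *For fixed $\eta>1/2$, there are instances with $\Gamma\to-1$.*

So neither the constants in (2) nor the threshold $1/2$ can be improved. The proof is in Appendix C. We turn to the other gap in (1), between $L$ and $l$.

**Theorem 2 (Effective Singular Value).** *In the setting of Theorem 1, let $x=\Gamma c_n\sqrt{B/n}$ and*

$$\sigma^2=x^2\|Jv\|^2+(1-x^2)\,\frac{\|J\|_F^2-\|Jv\|^2}{n-1}.$$

*Then, with an absolute implied constant,*

$$\mathbb E\cos\langle\widetilde{\nabla S},\nabla S\rangle=\Big(\Gamma+O\big(\tfrac Ll(\eta^{1/3}+n^{-1/2})\big)\Big)\frac{\|g\|}{\sigma\|\nabla S\|}\,c_n\sqrt{\tfrac Bn}.$$

*Proof sketch.* The positive region is close to a spherical cap, and for a cap the part of $\hat g$ orthogonal to $v$ has a uniform direction. Details are in Appendix A.

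*Remark.* Suppose that $L/l$ is bounded and the lower bound in (1) is positive. By (2), the first factor is then $(1+O(n^{-1/6}))I_n(p)$, so the expected cosine is determined asymptotically. For $B=o(n)$, $\sigma$ is asymptotic to the root mean square singular value of $J$.

### 4.2 Balanced and Adaptive Gradient Estimators

**Theorem 3 (Bound for Balanced Estimator).** *Let $d=n-1$, $T,\zeta\in(0,1)$ and $0<\gamma\le1/20$. Assume $d\ge8\gamma^{-2}\ln(2/\gamma^2)$ and*

$$\Lambda:=\sqrt{1-a^2-4\eta^2}\ge7\gamma.$$

*Set*

$$s_0=\sqrt{1-T^2},\quad \tau_*=\frac{s_0\gamma^4}{\sqrt d},\quad K=\Big\lceil\log_2\frac4{s_0\tau_*}\Big\rceil,\quad N=\Big\lceil\frac{\ln(2K/\zeta)}{2\gamma^2}\Big\rceil .$$

*Let the labels be given by any measurable $\pm1$ function that equals $\operatorname{sgn}h$ wherever $|h|>\tau_*$. With probability at least $1-\zeta$ over the calibration, both statements below hold.*

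1. *If $aT\ge\eta$, a tilt is accepted.*
2. *If a tilt is accepted, its efficiency is at least $\Lambda-7\gamma$. For $B\le d$, conditionally on the calibration,*

$$\mathbb E\cos\langle\widetilde{\nabla S},\nabla S\rangle\ge(\Lambda-7\gamma)\,\alpha_-\,c_d\sqrt{\tfrac Bd}-\frac{4(\alpha_+-\alpha_-)}{\sqrt d}\,e^{-B(\Lambda-7\gamma)^2/26}.$$

*Proof sketch.* The positive fraction crosses $\frac12$ on $[-T,T]$ and varies slowly enough for bisection. The isoperimetric argument then applies on the accepted sphere of latitude. The full proof is in Appendix B.

*Remark.* For fixed $T,\gamma,\zeta$, calibration costs $O(\log n\log\log n)$ queries. The vector $\hat g$ is orthogonal to $w$, so none of its correlation with $v$ is inherited from the pilot.

To state optimality, consider all randomized estimators that query $\operatorname{sgn}h$ at $B$ adaptively chosen unit vectors and return a unit vector $\hat g$. Define the *minimax efficiency*

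$$V_n(B,\eta)=\sup_{\text{estimators}}\ \inf_{h\in\mathcal H_n(\eta)}\ \frac{\mathbb E\langle\hat g,v\rangle}{c_n\sqrt{B/n}},\qquad v=\nabla h(0).$$

Define $V_n(B,\eta;a)$ in the same way when a pilot with $\langle w,v\rangle=a$ is given and $\hat g\perp w$ is required. Here $B$ counts all queries, including calibration.

**Theorem 4 (Optimality among Adaptive Estimators).**

*(a) For all $1\le B\le n$ and $\eta\ge0$, we have $V_n(B,\eta)\le V_n(B,0)=1$.*

*In (b) and (c), let $n\to\infty$ with $n^c\le B\le n$ for a fixed $c>0$.*

*(b) For fixed $\varepsilon\in(0,2)$,*

$$V_n(B,\eta)\to\begin{cases}1&\text{if }n\eta^2\le(2-\varepsilon)\ln B,\\0&\text{if }n\eta^2\ge(2+\varepsilon)\ln B.\end{cases}$$

*(c) For fixed $a\ge0$ and $\eta>0$ with $a^2+4\eta^2<1$,*

$$V_n(B,\eta;a)\to\begin{cases}\sqrt{1-a^2-4\eta^2}&\text{if }a>\eta,\\0&\text{if }a<\eta.\end{cases}$$

*The nonzero limits are attained by the balanced estimator, with random pilots in (b).*

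*Proof sketch.* Under a Gaussian prior on the gradient, every posterior is a Gaussian restricted to a convex set. One more label then increases the expected squared norm of the posterior mean by at most $2/\pi$. Curvature can hide a gradient component of length almost $2\eta$, or it can make almost all labels equal. The full proof is in Appendix C.

We can now answer the two questions of Section 1.

**Must curvature become more harmful as the dimension grows?**
No, provided the labels are balanced, and a pilot with $a>\eta$ suffices to balance them. Without any pilot, the balanced estimator has efficiency $1-o(1)$ up to $n\eta^2=(2-\varepsilon)\ln B$. At that point the worst-case efficiency of the standard estimator is only $B^{-1+\varepsilon/2+o(1)}$.

With exact labels one could instead shrink $\delta$, but this fails when labels near the boundary are unreliable. Suppose $S(\mathbf f(x_0+z))=\langle v,z\rangle+\frac12\|z\|^2$, and the model answers $+1$ whenever this value exceeds $-\tau$, where $\tau<1/2$. The standard estimator sees $\operatorname{sgn}(\langle v,u\rangle+\delta/2+\tau/\delta)$. Since $\delta/2+\tau/\delta\ge\sqrt{2\tau}$, identity (4) below gives $\Gamma\le(1-2\tau)^{(n-1)/2}$ for *every* $\delta$. Constant efficiency thus needs $\tau=O(1/n)$. With a pilot of constant cosine, Theorem 3 tolerates $\tau$ of order $n^{-1/2}$.

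**Can another estimator make better use of the same queries?**
In the regimes of Theorem 4, none does asymptotically better in the worst case than the balanced estimator. For flat boundaries, part (a) gives the exact query count.

**Corollary 2 (Query Complexity).** *Let $0<s\le c_n$. To guarantee $\mathbb E\langle\hat g,v\rangle\ge s$ on $\mathcal H_n(0)$, exactly $\lceil ns^2/c_n^2\rceil$ queries are necessary and sufficient, with or without adaptivity.*

## 5 Conclusion

The quality of the projection-based gradient estimator is governed by its label balance, up to the sharp factor $\sqrt{1-4\eta^2}$. Li et al. (2021) left open how to search efficiently, with a guarantee, for a better nonlinear projection. Our calibration is such a search, and its worst-case efficiency is asymptotically optimal. The results are theoretical and concern one estimation step. We have not measured their effect on complete attacks.

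## Appendix A: Proof of Dimension-Free Cosine Similarity Bounds

We use the following standard facts about $\mathbb S^{d-1}$, $d\ge3$ (see Ledoux, 2001, and Lemmas 1 and 4 of Li et al., 2021).

- $U$ has density proportional to $(1-z^2)^{(d-3)/2}$. Integration gives
$$\mathbb E[\operatorname{sgn}(U-z)\,U]=2\,\mathbb E[U\mathbf 1_{U>z}]=\mu_d(1-z^2)^{(d-1)/2},\qquad |z|\le1. \tag{4}$$
- The densities of $U$ and of the latitude $\arcsin U$ are at most $\sqrt d/2$.
- $\mathbb Ee^{\lambda U}\le e^{\lambda^2/(2d)}$, so $\Pr(U\ge z)\le e^{-dz^2/2}$ for $z\ge0$.
- For $G\sim N(0,\mathrm{Id}_d)$, we have $\mu_d=\sqrt{2/\pi}/\mathbb E\|G\|$. Also $\sqrt{2/\pi}\le c_d\le\sqrt3/2$ and $c_d\to\sqrt{2/\pi}$.
- *Poincaré inequality* (also valid for $d=2$): a $k$-Lipschitz function has variance at most $k^2/(d-1)$.
- *Isoperimetric inequality:* among $C^1$ domains of a given measure, caps have the least boundary area.

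We write $\nabla_{\mathbb S}$ for the spherical gradient.

**Lemma 1.** *For every unit vector $u$, we have $4R(u)^2+\|\nabla_{\mathbb S}R(u)\|^2\le4\eta^2$.*

*Proof.* Let $y=\nabla R(u)$. Since $R(0)=0$ and $\nabla R(0)=0$, Taylor's theorem at $0$ and at $u$ gives, for $\|z\|\le1$,

$$|R(z)|\le\eta\|z\|^2,\qquad |R(z)-R(u)-\langle y,z-u\rangle|\le\eta\|z-u\|^2 .$$

Take $z=(u+z')/2$ with $\|z'\|=1$. Then $\|z\|^2+\|z-u\|^2=1$, so

$$|2R(u)-\langle y,u\rangle+\langle y,z'\rangle|\le2\eta.$$

Maximizing over $z'$ yields $|2R(u)-\langle y,u\rangle|+\|y\|\le2\eta$. Hence the vector

$$2R(u)\,u+\nabla_{\mathbb S}R(u)=(2R(u)-\langle y,u\rangle)\,u+y$$

has norm at most $2\eta$. The two terms on the left are orthogonal. ∎

**Lemma 2.** *For $d\ge3$, we have $I_d(p)\ge4p(1-p)$.*

*Proof.* The density of $|U|$ is nonincreasing, so its quantile function $\rho$ is convex with $\rho(0)=0$. Let $x=|2p-1|=\Pr(|U|\le|z_p|)$. By (4),

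$$\mu_d(1-I_d(p))=\int_0^x\rho=x\int_0^1\rho(xy)\,dy\le x^2\int_0^1\rho=x^2\mu_d .$$

Since $1-x^2=4p(1-p)$, the claim follows. ∎

**Lemma 3.** *Let $d\ge3$, let $\mathbf e\in\mathbb S^{d-1}$, and let $r\in C^1(\mathbb S^{d-1})$ satisfy $r^2+\|\nabla_{\mathbb S}r\|^2\le k^2<1$. Put $H(u)=\langle\mathbf e,u\rangle+r(u)$, $p=\Pr(H>0)$ and $\bar g=\mathbb E[\operatorname{sgn}(H(u))\,u]$. Then*

$$\sqrt{1-k^2}\,I_d(p)\,\mu_d\le\langle\bar g,\mathbf e\rangle\le\|\bar g\|\le I_d(p)\,\mu_d, \tag{5}$$

$$\langle\bar g,\mathbf e\rangle\ge(1-\max r^2)^{(d-1)/2}\mu_d. \tag{6}$$

*Proof.* Let $A=\{H>0\}$, $Z=\{H=0\}$ and $\mathbf e_T=\mathbf e-\langle\mathbf e,u\rangle u$. Then $\nabla_{\mathbb S}H=\mathbf e_T+\nabla_{\mathbb S}r$.

**(I.) Normals.** On $Z$ we have $\|\mathbf e_T\|^2=1-r^2$, so $\|\mathbf e_T\|^2-\|\nabla_{\mathbb S}r\|^2\ge1-k^2>0$. Thus $\nabla_{\mathbb S}H\neq0$ on $Z$, and $Z=\partial A$ is a compact $C^1$ hypersurface. Its inward unit normal is $\nu=\nabla_{\mathbb S}H/\|\nabla_{\mathbb S}H\|$. Moreover, on $Z$,

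$$2\langle\nabla_{\mathbb S}H,\mathbf e_T\rangle=\|\nabla_{\mathbb S}H\|^2+\|\mathbf e_T\|^2-\|\nabla_{\mathbb S}r\|^2\ge\|\nabla_{\mathbb S}H\|^2+1-k^2\ge2\|\nabla_{\mathbb S}H\|\sqrt{1-k^2}.$$

Hence $\langle\nu,\mathbf e_T\rangle\ge\sqrt{1-k^2}$.

**(II.) Lower bound in (5).** The field $\mathbf e_T$ has spherical divergence $-(d-1)\langle\mathbf e,u\rangle$. By the divergence theorem, step (I) and isoperimetry,

$$(d-1)\int_A\langle\mathbf e,u\rangle=\int_Z\langle\nu,\mathbf e_T\rangle\ge\sqrt{1-k^2}\,|Z|\ge\sqrt{1-k^2}\,(1-z_p^2)^{\frac{d-2}2}\,|\mathbb S^{d-2}|.$$

Since $\mathbb Eu=0$, we have $\bar g=2\mathbb E[u\mathbf 1_A]$. The same divergence identity for a hemisphere gives $\mu_d=2|\mathbb S^{d-2}|/((d-1)|\mathbb S^{d-1}|)$. Therefore

$$\langle\bar g,\mathbf e\rangle\ge\sqrt{1-k^2}\,(1-z_p^2)^{(d-2)/2}\mu_d\ge\sqrt{1-k^2}\,I_d(p)\,\mu_d.$$

**(III.) Upper bound in (5).** For a unit vector $y$, the cap $\{\langle y,u\rangle>z_p\}$ maximizes $\mathbb E[\langle y,u\rangle\mathbf 1_{A'}]$ among sets $A'$ of measure $p$. By (4), $\langle\bar g,y\rangle\le I_d(p)\mu_d$.

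**(IV.) Proof of (6).** We have $H(-\mathbf e)<0<H(\mathbf e)$. By (I), along any meridian from $-\mathbf e$ to $\mathbf e$, the derivative of $H$ is positive at every zero. So each meridian has exactly one zero, at a height $z$ with $|z|\le\max|r|$. The height of a uniform point is independent of its meridian. Conditioning on the meridian and applying (4) proves (6). ∎

**Lemma 4.** *In Definition 1, let $d\ge3$ and $X=\langle\hat g,v\rangle$. Then $\operatorname{Var}X=O(1/d)$. If $\Gamma\ge0$, then*

$$\alpha_-\mathbb EX-\Delta'\le\mathbb E\cos\langle J\hat g,\nabla S\rangle\le\alpha_+\mathbb EX+\Delta',\qquad\Delta'=\frac{4(\alpha_+-\alpha_-)}{\sqrt d}\,e^{-B\Gamma^2/26}.$$

*Proof.* Barthe et al. (2011, Proposition 9 of the arXiv version) prove that the columns $u_i$ of a uniform matrix in $SO(d)$ satisfy

$$\mathbb E\prod_iF_i(u_i)\le\prod_i\big(\mathbb EF_i(u_i)^2\big)^{1/2}$$

for nonnegative functions $F_i$. Changing the sign of one column extends this to $O(d)$.

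Let $\psi(u)=\sqrt d\,\phi(u)\langle u,v\rangle$, and let $\psi'$ be an independent copy. By Jensen's inequality, and since $\cosh$ is convex and even,

$$\mathbb Ee^{\lambda(\psi-\mathbb E\psi)}\le\mathbb E\cosh(\lambda(\psi-\psi'))\le\mathbb E\cosh(2\lambda\psi)\le e^{2\lambda^2}.$$

So $Y=\sqrt d\,(X-\mathbb EX)=B^{-1/2}\sum_i(\psi(u_i)-\mathbb E\psi)$ satisfies $\mathbb Ee^{\lambda Y}\le e^{4\lambda^2}$. Hence $\Pr(\pm Y\ge y)\le e^{-y^2/16}$ for $y\ge0$, which gives the variance bound.

Put $X_-=\max(-X,0)$ and $y_0=\sqrt d\,\mathbb EX=\Gamma c_d\sqrt B$. Using $c_d^2\ge2/\pi$,

$$\sqrt d\,\mathbb EX_-\le\int_0^\infty e^{-(y_0+y)^2/16}dy\le2\sqrt\pi\,e^{-y_0^2/16}\le4e^{-B\Gamma^2/26}.$$

Finally,

$$\cos\langle J\hat g,\nabla S\rangle=\frac{\|g\|}{\|\nabla S\|}\cdot\frac X{\|J\hat g\|},\qquad l\le\|J\hat g\|\le L. \tag{7}$$

This quantity lies between $\alpha_-X-(\alpha_+-\alpha_-)X_-$ and $\alpha_+X+(\alpha_+-\alpha_-)X_-$. Taking expectations completes the proof. ∎

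**Proof of Theorem 1 and Corollary 1.** By Lemma 1, Lemma 3 applies with $\mathbf e=v$, $r=R$ and $k=2\eta$, and $\max|R|\le\eta$. This gives (2), and Lemma 4 then gives (3).

The mean estimate is a positive multiple of $J\bar g$. By (5), $\langle\bar g,v\rangle\ge\sqrt{1-4\eta^2}\,\|\bar g\|>0$. The corollary follows from $\langle J\bar g,\nabla S\rangle=\|g\|\langle\bar g,v\rangle$ and $\|J\bar g\|\le L\|\bar g\|$. ∎

**Proof of Theorem 2.** Let $\bar R$ be the spherical mean of $R$, and let $\phi^\circ(u)=\operatorname{sgn}(\langle v,u\rangle+\bar R)$. If $\phi^\circ(u)\ne\operatorname{sgn}h(u)$, then $|\langle v,u\rangle+\bar R|\le|R(u)-\bar R|$. The density bound and the Poincaré and Chebyshev inequalities give, for every $y>0$,

$$\Pr(\phi^\circ\neq\operatorname{sgn}h)\le y\sqrt n+\frac{4\eta^2}{(n-1)y^2}.$$

The infimum over $y$ is $O(\eta^{2/3})$. Let $\hat g^\circ$ be built from $\phi^\circ$ on the same frame. By orthonormality, $\mathbb E\|\hat g-\hat g^\circ\|^2=4\Pr(\phi^\circ\neq\operatorname{sgn}h)=O(\eta^{2/3})$.

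The law of $\hat g^\circ$ is invariant under orthogonal maps that fix $v$. So $\hat g^\circ=X^\circ v+\sqrt{1-(X^\circ)^2}\,\xi$, with $\xi$ uniform on the unit sphere of $v^\perp$. Put $\epsilon=\eta^{1/3}+n^{-1/2}$. Lemma 4 and the bound $|X^\circ-X|\le\|\hat g-\hat g^\circ\|$ give $\|X^\circ-x\|_{L^2}=O(\epsilon)$. Since $|x|\le\sqrt3/2$,

$$\big|\sqrt{1-(X^\circ)^2}-\sqrt{1-x^2}\big|\le4|X^\circ-x|.$$

Thus $g^*=xv+\sqrt{1-x^2}\,\xi$ satisfies $\mathbb E\|\hat g-g^*\|^2=O(\epsilon^2)$.

Now $\mathbb E\|Jg^*\|^2=\sigma^2$, and $\|Jg^*\|$ is $L$-Lipschitz in $\xi$. Therefore

$$\mathbb E(\|Jg^*\|-\sigma)^2\le2\operatorname{Var}\|Jg^*\|\le2L^2/(n-2).$$

So $D=\|J\hat g\|$ satisfies $\|D-\sigma\|_{L^2}=O(L\epsilon)$. Also $\mathbb EX^2\le\sum_i\mathbb E\langle u_i,v\rangle^2=B/n$. By Cauchy–Schwarz,

$$\Big|\mathbb E\frac XD-\frac x\sigma\Big|\le\frac{\|X\|_{L^2}\,\|D-\sigma\|_{L^2}}{l\sigma}=O\Big(\frac{L\epsilon}{l\sigma}\sqrt{\tfrac Bn}\Big).$$

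Substituting in (7) proves the theorem. ∎

*Remark (the term $\Delta$ cannot be dropped).* Take $B=\delta=1$, $x_0=0$, $J=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ and $v=(\cos\theta,\sin\theta,0,\dots,0)$. With $y=J^{-1}v$, let

$$S(\cdot)=\langle y,\cdot\rangle,\qquad \mathbf f(z)=Jz-2\sin\theta\,\|z\|z_2\,y/\|y\|^2.$$

The gradient of $\|z\|z_2$ is $3$-Lipschitz, so $\eta\le3\sin\theta$. For a small fixed $\theta>0$, the lower bound in (1) is therefore positive.

The expected cosine is a positive multiple of the spherical mean of $\operatorname{sgn}(z_1\cos\theta-z_2\sin\theta)\langle v,z\rangle/\|Jz\|$. Where $|z_1|\cos\theta>|z_2|\sin\theta$, this integrand is at most $2$. Almost everywhere else it is negative, and as $\epsilon\to0$ it decreases to the non-integrable function $-|\langle v,z\rangle|/|z_1|$. So the expected cosine is negative for small $\epsilon$.

## Appendix B: Proof of the Bound for Balanced Estimator

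We work under the hypotheses of Theorem 3. Write $v=aw+b\mathbf e$, where $\mathbf e\perp w$ is a unit vector and $b=\sqrt{1-a^2}>2\eta$. For $|t|\le T$ and $s=\sqrt{1-t^2}\ge s_0$,

$$h(u_t(\xi))=sb\big(\langle\mathbf e,\xi\rangle+r_t(\xi)\big),\qquad r_t(\xi)=\frac{at+R(u_t(\xi))}{sb},\qquad\|\nabla_{\mathbb S}r_t\|\le\frac{2\eta}b .$$

Let $p(t)=\Pr_\xi(h(u_t(\xi))>0)$, and define

$$\mathcal E_t=\{\xi:|\langle\mathbf e,\xi\rangle|\ge\gamma/2\}\cup\{\xi:|h(u_t(\xi))|\le\tau_*\}.$$

**Lemma 5.** *Let $t,t'\in[-T,T]$. Then $\Pr(\mathcal E_t)\le2\gamma^2$. If $|t-t'|\le s_0\tau_*/2$, then $|p(t)-p(t')|\le2\gamma^2$.*

*Proof.* The first set in $\mathcal E_t$ has measure at most $2e^{-d\gamma^2/8}\le\gamma^2$. Outside it, the derivative of $h(u_t(\xi))$ with respect to the latitude $\theta=\arcsin\langle\mathbf e,\xi\rangle$ is at least

$$s(b\cos\theta-2\eta)\ge s_0(b-2\eta-\gamma^2/4)\ge s_0(\Lambda^2/2-\gamma^2/4)\ge s_0\gamma^2 .$$

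So on each meridian, the rest of $\mathcal E_t$ is an interval of length at most $2\tau_*/(s_0\gamma^2)=2\gamma^2/\sqrt d$. Its measure is at most $\gamma^2$ by the density bound.

Next, $\|\nabla h\|\le2$ and $\|\partial_tu_t\|\le1/s_0$. Hence $|h(u_t(\xi))-h(u_{t'}(\xi))|\le\tau_*$, and the two signs agree outside $\mathcal E_t$. ∎

**Proof of Theorem 3.** By Hoeffding's inequality, with probability at least $1-2Ke^{-2N\gamma^2}\ge1-\zeta$, every $\hat p$ is within $\gamma$ of its conditional mean. We work on this event. By Lemma 5, $|\hat p-p(t)|\le\gamma+2\gamma^2<2\gamma$ in every round.

**(I.) Acceptance.** Suppose $aT\ge\eta$. Since $|R|\le\eta$, we have $r_{-T}\le0\le r_T$, and so $p(-T)\le\frac12\le p(T)$. In a round that does not accept, $p(t)-\frac12$ has the sign of $\hat p-\frac12$. The endpoints $t_\pm$ of the current interval thus always satisfy $p(t_-)\le\frac12\le p(t_+)$.

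If round $K$ is reached, its midpoint is within $T2^{1-K}\le s_0\tau_*/2$ of both endpoints. Lemma 5 gives $|p(t)-\frac12|\le2\gamma^2$. Then $|\hat p-\frac12|\le\gamma+4\gamma^2\le2\gamma$, and $t$ is accepted.

**(II.) Efficiency.** Let $t$ be accepted, and let $\phi(\xi)$ be the label of $u_t(\xi)$. Then $|\Pr(\phi=1)-\frac12|\le3\gamma$.

Choose a $C^1$ function $\chi$ with $0\le\chi'\le1$, $|\chi|\le\gamma$, and $\chi(y)=y$ for $|y|\le\gamma/2$. Put

$$\phi^\circ(\xi)=\operatorname{sgn}\big(\langle\mathbf e,\xi\rangle+\chi(r_t(\xi))\big).$$

For $|y|<\gamma/2$, we have $r_t>y$ if and only if $\chi(r_t)>y$. Hence $\phi^\circ=\phi$ outside $\mathcal E_t$. So $p^\circ=\Pr(\phi^\circ=1)$ satisfies $|2p^\circ-1|\le6\gamma+4\gamma^2\le6.2\gamma$. By Lemma 2, $I_d(p^\circ)\ge1-39\gamma^2\ge1-2\gamma$.

Apply Lemma 3 to $\chi\circ r_t$ with $k^2=4\eta^2/b^2+\gamma^2$. Since $b^2(1-k^2)=\Lambda^2-b^2\gamma^2\ge(\Lambda-\gamma)^2>0$,

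$$\mathbb E[\phi^\circ(\xi)\langle\xi,v\rangle]=b\,\mathbb E[\phi^\circ(\xi)\langle\xi,\mathbf e\rangle]\ge(\Lambda-\gamma)(1-2\gamma)\mu_d\ge(\Lambda-3\gamma)\mu_d .$$

By Cauchy–Schwarz, replacing $\phi^\circ$ with $\phi$ changes the left side by at most $2\sqrt{\Pr(\mathcal E_t)/d}\le4\gamma\mu_d$. Thus $\Gamma\ge\Lambda-7\gamma$. Lemma 4 gives the cosine bound. ∎

## Appendix C: Proof of Sharpness and Optimality

**Lemma 6.** *Let $G\sim N(0,\mathrm{Id}_d)$. Suppose a deterministic procedure tests membership of $G$ in $B$ adaptively chosen halfspaces and returns a unit vector $\hat g$. Then $\mathbb E\langle\hat g,G\rangle\le\sqrt{2B/\pi}$.*

*Proof.* We use the theorem of Hargé (2004): if $G'$ has a log-concave density with respect to the law of $G$, then $\mathbb EF(G'-\mathbb EG')\le\mathbb EF(G)$ for every convex $F$.

Let $M_j$ be the conditional mean of $G$ after $j$ answers. Condition on a history of length $j$ with positive probability. Then $G$ is a Gaussian restricted to a convex set, so the theorem applies. Let $A$ be the event that the next answer is positive, let $p$ be its probability, and put $y=\mathbb E[(G-M_j)\mathbf 1_A]$.

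If $y=0$, then $M_{j+1}=M_j$. Otherwise $0<p<1$, and the increment is $y/p$ on $A$ and $-y/(1-p)$ off $A$. Its mean square is $\|y\|^2/(p(1-p))$.

Let $Y=\langle G-M_j,y/\|y\|\rangle$ and $Z\sim N(0,1)$, and choose $z$ with $\Pr(Z>z)=p$. Then

$$\|y\|=\mathbb E[Y\mathbf 1_A]\le\mathbb E(Y-z)_++zp\le\mathbb E(Z-z)_++zp=\frac{e^{-z^2/2}}{\sqrt{2\pi}} .$$

The square $[-|z|,|z|]^2$ lies in the disc of radius $\sqrt2|z|$. Comparing their Gaussian measures gives $(2p-1)^2\le1-e^{-z^2}$, that is, $e^{-z^2}\le4p(1-p)$. So each increment has mean square at most $2/\pi$.

Martingale increments are orthogonal, so unconditionally $\mathbb E\|M_B\|^2\le2B/\pi$. Finally, $\mathbb E\langle\hat g,G\rangle=\mathbb E\langle\hat g,M_B\rangle\le\mathbb E\|M_B\|$. ∎

**Lemma 7.** *There is an absolute constant $C$ with the following property. For every unit $\mathbf e\in\mathbb R^n$ and $0<\epsilon\le1/4$, there is an odd $C^1$ function $Q_{\mathbf e}$ such that:*

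- *$\nabla Q_{\mathbf e}(0)=0$, and $\nabla Q_{\mathbf e}$ is $(1+C\epsilon)$-Lipschitz;*
- *$Q_{\mathbf e}(u)=\langle\mathbf e,u\rangle$ whenever $\|u\|=1$ and $|\langle\mathbf e,u\rangle|\le\epsilon$.*

*Proof.* Put $x=\langle\mathbf e,u\rangle$ and $y=\|u-x\mathbf e\|$. For a function $F(x,y)$, the Hessian in $u$ consists of the $2\times2$ Hessian of $F$ and the eigenvalue $F_y/y$ on the remaining directions. Let

$$Q^0=\begin{cases}xy,&|x|\le y,\\ \operatorname{sgn}(x)\,(x^2+y^2)/2,&|x|>y.\end{cases}$$

Values and gradients agree on the cone $|x|=y$. Off the cone, the Hessian has norm $1$.

Fix a smooth even cutoff $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Set

$$\psi(s)=\chi(s/\epsilon)\,s\big(\sqrt{1+s^2}-1\big),\qquad Q_{\mathbf e}=Q^0+y^2\psi(x/y),$$

where the added term is $0$ for $y=0$. We have $\psi^{(j)}=O(\epsilon^{3-j})$ for $j=0,1,2$. With $s=x/y$, the Hessian of the added term has entries

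$$\psi'',\qquad\psi'-s\psi'',\qquad2\psi-2s\psi'+s^2\psi'',\qquad2\psi-s\psi',$$

all of which are $O(\epsilon)$.

The gradient of $Q_{\mathbf e}$ is continuous and vanishes at $0$. A generic segment meets the cone at most twice, so the Hessian bound gives the Lipschitz bound on such segments, and by continuity on all segments. If $\|u\|=1$ and $|x|\le\epsilon$, then $|x|\le2\epsilon y$, and so $Q_{\mathbf e}=x\sqrt{x^2+y^2}=x$. ∎

**Proof of Proposition 1.** For part 1, take $h(u)=\langle v,u\rangle+\eta\|u\|^2$ and use (4).

For the other parts, let $\epsilon=n^{-1/4}$ and $\lambda=2\eta/(1+C\epsilon)$, and take $h=\langle v,\cdot\rangle-\lambda Q_{\mathbf e}\in\mathcal H_n(\eta)$. Outside a subset of the sphere of measure $2e^{-\sqrt n/2}$, we have $h(u)=\langle v-\lambda\mathbf e,u\rangle$. Hence $\Gamma=\cos\langle v-\lambda\mathbf e,v\rangle+o(1)$.

For part 2, choose $\mathbf e$ with $\langle\mathbf e,v\rangle=\lambda$. The cosine is then $\sqrt{1-\lambda^2}$, and $p=\frac12$ because $h$ is odd with a null zero set. For part 3, choose $\mathbf e=v$, and note that $\lambda>1$ for large $n$. ∎

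**Proof of Theorem 4.** For each upper bound we draw the instance at random. It then suffices to treat deterministic estimators.

**(I.) Part (a).** Let $v=G/\|G\|$ and $h=\langle v,\cdot\rangle$. Every query is a halfspace test on $G$, and $\|G\|$ is independent of $(v,\hat g)$. By Lemma 6,

$$\mathbb E\langle\hat g,v\rangle=\frac{\mathbb E\langle\hat g,G\rangle}{\mathbb E\|G\|}\le\sqrt B\,\mu_n=c_n\sqrt{B/n}.$$

These instances belong to $\mathcal H_n(\eta)$ for every $\eta$. The standard estimator attains equality on $\mathcal H_n(0)$.

**(II.) The zero limits.** A uniformly random output shows that the minimax efficiencies are nonnegative.

In (c), let $d=n-1$, let $y$ be a uniform unit vector in $w^\perp$, and put $v=aw+\sqrt{1-a^2}\,y$. In (b), let $d=n$ and $a=0$, and let $v=y$ be uniform. In both cases take $h(u)=\langle v,u\rangle+\eta\|u\|^2$.

A unit query $u$ can be negative only if $\langle y,u\rangle\le-(\eta-a)$. Consider the fixed sequence of queries made when all answers are positive, and let $\hat g^+$ be the resulting output. The event $\mathcal E$ that one of these queries is negative has probability at most $Be^{-d(\eta-a)^2/2}$. This tends to $0$ in both cases.

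Let $W$ be the maximum of $|\langle z,y\rangle|$ over the at most $2^B$ possible outputs $z$. The tail bound for $U$ and a union bound give $\mathbb EW^2=O(B/d)$. Since $\mathbb E\langle\hat g^+,y\rangle=0$,

$$\mathbb E\langle\hat g,y\rangle=\mathbb E[\langle\hat g-\hat g^+,y\rangle\mathbf 1_{\mathcal E}]\le2\sqrt{\Pr(\mathcal E)\,\mathbb EW^2}=o\big(\sqrt{B/n}\big).$$

As $\langle\hat g,v\rangle=\sqrt{1-a^2}\,\langle\hat g,y\rangle$, both zero limits follow.

**(III.) Upper bound in (c).** Let $d=n-1$, $b=\sqrt{1-a^2}$ and $\Lambda=\sqrt{b^2-4\eta^2}$. Fix $\Lambda<\Lambda_1<\Lambda_2<b$. Then fix $\epsilon\in(0,\frac14]$ with $(1+C\epsilon)\sqrt{b^2-\Lambda_1^2}\le2\eta$.

Let $G$ be standard Gaussian in $w^\perp$ and put $y=\Lambda_2G/\sqrt d$. Given $G$, let $\mathbf e$ be a uniform unit vector orthogonal to $w$ and $G$. The event $\mathcal G=\{\Lambda_1\le\|y\|\le b\}$ has probability $1-e^{-\Omega(n)}$. On $\mathcal G$, define

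$$\lambda=\sqrt{b^2-\|y\|^2},\qquad v=aw+y+\lambda\mathbf e,\qquad h=\langle v,\cdot\rangle-\lambda Q_{\mathbf e}.$$

By Lemma 7, $h\in\mathcal H_n(\eta)$, and $\langle w,v\rangle=a$.

Let $\hat g^\circ$ be the output of the estimator when its queries are answered by $\operatorname{sgn}\langle aw+y,u\rangle$. That run depends only on $G$. So, except with probability $2Be^{-(n-2)\epsilon^2/2}$, all its queries satisfy $|\langle\mathbf e,u\rangle|\le\epsilon$. In that case, on $\mathcal G$, it coincides with the run on $h$. Using $\mathbb E[\mathbf e\mid G]=0$ and then Lemma 6,

$$\mathbb E[\langle\hat g,v\rangle\mathbf 1_{\mathcal G}]\le\mathbb E\langle\hat g^\circ,y\rangle+e^{-\Omega(n)}\le\Lambda_2\sqrt{\frac{2B}{\pi d}}+e^{-\Omega(n)} .$$

Dividing by $\Pr(\mathcal G)\,c_n\sqrt{B/n}$ gives $\limsup V_n(B,\eta;a)\le\Lambda_2$. Now let $\Lambda_2\downarrow\Lambda$.

**(IV.) Lower bound in (c).** Apply Theorem 3 with $T=\eta/a$, $\zeta=n^{-2}$ and a small fixed $\gamma$. Calibration uses at most $KN=O(\log^2n)=o(B)$ queries, and the frame uses the other $B-KN$. With probability $1-o(1)$ the efficiency is at least $\Lambda-7\gamma$, and it is always at least $-1$. Hence $\liminf V_n(B,\eta;a)\ge\Lambda-7\gamma$. Now let $\gamma\to0$.

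**(V.) Lower bound in (b).** Let $T^2=(2-\varepsilon)/(2-\varepsilon/2)$ and $z=\sqrt{(2-\varepsilon/2)\ln B}$, so that $\eta/T\le z/\sqrt n$. A uniformly random pilot satisfies $aT\ge\eta$ with probability at least

$$\Pr\big(z\le\sqrt n\,U\le z+1\big)=\Omega\Big(\big(1-(z+1)^2/n\big)^{(n-3)/2}\Big)\ge B^{-1+\varepsilon/4-o(1)}.$$

Draw $M=\lceil B^{1-\varepsilon/8}\rceil$ independent pilots. With probability $1-o(1)$, one of them satisfies $aT\ge\eta$ and all of them satisfy $|a|\le n^{-1/4}$. Since $\eta\to0$, each then has $\Lambda=1-o(1)$.

Calibrate every pilot with $\zeta=n^{-2}$ and a small fixed $\gamma$. This takes at most $MKN=O(B^{1-\varepsilon/8}\log^2n)=o(B)$ queries. Spend the other $B-MKN$ queries on the first pilot with an accepted tilt, or on any pilot if there is none.

By Theorem 3 and a union bound, with probability $1-o(1)$ some tilt is accepted and every accepted tilt has efficiency at least $1-7\gamma-o(1)$. Otherwise the efficiency is at least $-1$. Letting $\gamma\to0$ gives $\liminf V_n(B,\eta)\ge1$, and part (a) gives the matching upper bound. ∎
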